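\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Maximum Principle for Razumikhin Jump Conditions of Hybrid Systems with Memory and Its Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Razumikhin condition at jumps can be imposed on every memory arc (max form), or only on arcs whose current Lyapunov value dominates the past ones (implication form). Ren and Xiong state that the two forms are equivalent and that each yields input-to-state stability (ISS). We show that the implication form alone does not yield ISS, and we identify the missing hypothesis. We consider stability of a point and continuous jump maps that read finitely many past values, with the jump inequality not restricted to the jump set. If these maps are quasi-open in certain arguments, as injective, affine and monotone maps are, it suffices to test histories in which all those arguments lie on the same, highest, level set. No convexity of the Lyapunov function is needed. Conversely, for every globally Lipschitz map $a$ that is not quasi-open, we construct a system $x_{k+1}=\theta a(x_k)+b(x_{k-1})$ that satisfies the implication form about some point, with arbitrarily small gains, and is not ISS. If $a$ has countable fibres, the example can include stable flows. In particular, the implication form is valid for all jumps whose increment is $L$-Lipschitz in the current state exactly when $L\leq1$.
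\end{abstract}

\section{Introduction}

Resets, sampling and switching often occur together with delays. Hybrid systems with memory \cite{LT18} describe such dynamics by attaching a segment of the past to the hybrid solutions of \cite{GST}. Their stability is usually studied with Lyapunov--Razumikhin functions or Lyapunov--Krasovskii functionals; see \cite{LT16,LS} for asymptotic stability, \cite{RX} for input-to-state stability (ISS), and \cite{WLR} for integral ISS.

In continuous time, a Razumikhin function $V$ has to decrease only when its current value is close to its recent maximum \cite{Teel}. This suffices because a continuous trajectory cannot exceed that maximum without first approaching it. A jump can, and the discrete-time theory guards against this in several ways. The premise in \cite{EZ} involves the value after the jump. In \cite{LM}, a condition on the current value is supplemented by a bound that applies when the premise fails. In \cite{GTL,LT16}, the value after every jump is bounded by a contraction of the recent maximum. We call the latter the \emph{max form}. Each of these conditions constrains the jumps from all histories.

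Ren and Xiong use the max form in \cite[Theorem 1]{RX}. In \cite[Theorem 2]{RX} they use the literal analogue of the continuous-time condition, with no supplementary bound. We call this the \emph{implication form}. According to \cite[Remark 2]{RX}, the two forms are equivalent. This would be a real gain, since an entire region of histories could be ignored. For affine jump maps and convex $V$ it follows from the fact that a convex function attains its maximum at extreme points. In general it is false (Example 1 below). We are not aware of an earlier result that determines which nonlinear jump maps allow this reduction, or how much further the reduction can go.

This paper answers both questions in terms of the quasi-open maps of Whyburn \cite{Why}; see also \cite{TY}. There are three contributions. First, we prove a maximum principle (Theorem \ref{thm-1}). If the jump map is quasi-open in some of its arguments, an inequality on the histories where these arguments share the highest value of $V$ implies the max form everywhere, at the same rate, for an explicit modification of $V$. The sublevel sets of $V$ may be disconnected and may have holes. Second, we deduce ISS (Theorem \ref{thm-2}). With one quasi-open argument this repairs \cite[Theorem 2]{RX}, and with several it requires less than either theorem of \cite{RX}. These results concern stability of a point, and they require the jump inequality also off the jump set. Third, we show that every globally Lipschitz map that is not quasi-open produces a counterexample (Theorem \ref{thm-3}). For additive jump maps this gives a necessary and sufficient condition (Corollary \ref{cor-2}).

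The proofs borrow three classical devices: a homotopy argument in the style of degree theory, the minimax level of the mountain pass lemma, and the mountain climbing theorem \cite{Whit,GPY}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $B(p,r)$ for the open ball, and $\partial K$ and $\inte K$ for boundary and interior. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL},\mathcal{PD}$ are as in \cite{RX}. The relation $\lambda<\id$ means $\lambda(v)<v$ for all $v>0$. The Clarke derivative of $V$ at $x$ in the direction $f$ is $V^\circ(x,f)$. A continuum is a compact connected set.

\subsection{Hybrid Systems with Memory}

Hybrid arcs, solution pairs $(x,u)$ and the input norm $\|u\|_{(t,j)}$ are those of \cite[Section II]{RX}. The memory at $(t,j)$ is the arc $\varphi(s,k)=x(t+s,j+k)$ on a window of size $\Delta<\infty$. We use only two facts about this window: its left end never moves backward, and $-\Delta-1\leq s+k\leq0$ on it. For a function $V$, let $\bar V(\varphi)$ be the supremum of $V$ over the values of $\varphi$. Consider
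\begin{equation}\label{sys}
\begin{cases}
\dot x\in\mathcal F(\varphi,u), & (\varphi,u)\in\mathcal C,\\
x^+=g(x_0,x_1,\dots,x_h,u), & (\varphi,u)\in\mathcal D,
\end{cases}
\end{equation}
where $x\in\R^n$ and $u\in\R^m$. Here $x_0=\varphi(0,0)$, the points $x_1,\dots,x_h$ are values of $\varphi$, and $g$ belongs to a family $\mathscr G$ of continuous maps. At each jump, $g$ and the $h$ values may be chosen in any way. Timers and switching signals can therefore be left out of the state. We write $\bx=(x_0,\dots,x_h)$.

\begin{definition}
The origin is \emph{ISS} for \eqref{sys} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution pair with initial memory $\varphi$ satisfies
\[
|x(t,j)|\leq\max\{\beta(\sup|\varphi|,t+j),\gamma(\|u\|_{(t,j)})\}.
\]
ISS of another point is defined by translation.
\end{definition}

Let $\lambda,\gamma_1,\gamma_2\in\mathcal K$. The \emph{max form} of the jump condition is
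\begin{equation}\label{max}
V(g(\bx,u))\leq\lambda\big(\max\{V(x_0),\dots,V(x_h),\gamma_2(|u|)\}\big),
\end{equation}
and the \emph{implication form} is
\begin{multline}\label{imp}
V(x_0)\geq\max\{\gamma_1(V(x_1)),\dots,\gamma_1(V(x_h)),\gamma_2(|u|)\}\\
\Longrightarrow\quad V(g(\bx,u))\leq\lambda(V(x_0)).
\end{multline}
Both are imposed for all $(g,\bx,u)$, as is natural when a clock triggers the jumps. They are called \emph{contractive} if $\lambda<\id$ and $\gamma_1<\id$. These are the jump conditions of Theorems 1 and 2 of \cite{RX}, written for the values that $g$ reads, with an input term added to the first.

The contractive max form always gives the contractive implication form: take $\gamma_1=(\lambda+\id)/2$ and the rate $\lambda\circ\gamma_1^{-1}$. Only the converse is in question.

\subsection{Quasi-Open Maps}

\begin{definition}[cf.\ \cite{Why}]
A continuous map $a:\R^n\to\R^n$ is \emph{quasi-open} if $\partial(a(K))\subseteq a(\partial K)$ for every compact $K$.
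\end{definition}

Informally, such a map has no folds: an interior point cannot produce a new piece of the boundary of the image.

\begin{lemma}\label{lem-1}
A continuous map $a$ is quasi-open if and only if, for all nonempty compact $K$ and all $z\notin a(K)$,
\begin{equation}\label{dist}
\dist(z,a(K))=\dist(z,a(\partial K)).
\end{equation}
Open maps, injective continuous maps and affine maps are quasi-open. So are continuous monotone maps, that is, maps with $\langle a(x)-a(x'),x-x'\rangle\geq0$ for all $x,x'$.
\end{lemma}

\begin{IEEEproof}
A point of $a(K)$ nearest to $z\notin a(K)$ lies in $\partial(a(K))$, so quasi-openness gives \eqref{dist}. Conversely, let $z\notin a(K)$ tend to a point of $\partial(a(K))$. By \eqref{dist}, that point lies in the compact set $a(\partial K)$.

An open map sends $\inte K$ into $\inte a(K)$ and is thus quasi-open. Injective continuous maps are open by invariance of domain. Property \eqref{dist} passes to locally uniform limits. Finally, if $a$ is affine or monotone, then $a+\varepsilon\id$ is injective for all small $\varepsilon>0$.
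\end{IEEEproof}

\begin{lemma}\label{lem-2}
Let $K\subset\R^n$ be nonempty and compact, and let $\Lambda$ be a connected metric space. Let $G:\R^n\times\Lambda\to\R^n$ be continuous, with $G(\cdot,\xi)$ quasi-open for each $\xi$. If $z\notin G(\partial K\times\Lambda)$, then $z\in G(K,\xi)$ holds for all $\xi\in\Lambda$ or for none.
\end{lemma}

\begin{IEEEproof}
The ratio $\dist(z,G(K,\xi))/\dist(z,G(\partial K,\xi))$ is continuous in $\xi$. By Lemma \ref{lem-1} it takes only the values $0$ and $1$, so it is constant.
\end{IEEEproof}

\section{ISS with Quasi-Open Jump Maps}

We first pass from a jump inequality on a thin set of histories to the max form, and then add the flows.

\subsection{A Maximum Principle for Jump Conditions}

Let $V:\R^n\to\R_{\geq0}$ be locally Lipschitz, and let $I\subseteq\{0,\dots,h\}$ contain $0$. Consider the following conditions, where $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\lambda,\gamma_2\in\mathcal K$.
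\begin{enumerate}[({A}.1)]
\item $\alpha_1(|x|)\leq V(x)\leq\alpha_2(|x|)$ for all $x$.
\item For all $g\in\mathscr G$, $\bx$, $u$ and $v\geq0$: if $V(x_i)=v$ for $i\in I$, $V(x_i)\leq v$ for $i\notin I$, and $\gamma_2(|u|)\leq v$, then $V(g(\bx,u))\leq\lambda(v)$.
\item For each $i\in I$, every $g\in\mathscr G$ is quasi-open in $x_i$, for all values of its other arguments.
\end{enumerate}
The implication form with $\gamma_1\leq\id$ gives (A.2) for $I=\{0\}$. Condition (A.2) becomes weaker as $I$ grows. For $I=\{0,\dots,h\}$ it involves only histories on which $V$ is constant.

For $r>0$, let $\Omega_r$ be the connected component of the origin in the open set $\{V<r\}$. Define
\begin{equation}\label{W}
W(x):=\inf\{r>0\mid x\in\Omega_r\}.
\end{equation}
Thus $W(x)$ is the lowest level at which $x$ can be reached from the origin. If $Y$ is connected and $x,x'\in Y$, then
\begin{equation}\label{conn}
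W(x')\leq\max\{W(x),\textstyle\sup_YV\}.
\end{equation}
Indeed, $Y\subseteq\Omega_r$ for every $r$ larger than the right-hand side. Clearly $V\leq W$. Applying \eqref{conn} to segments shows that $W$ is locally Lipschitz and that $W(x)\leq\alpha_2(|x|)$. Hence $W$ also satisfies (A.1).

The next lemma lowers several points to the origin while keeping them on a common level. It rests on the mountain climbing theorem \cite{Whit,GPY}, which we use in this form. If $f_1,f_2:[0,1]\to[0,r]$ are continuous, piecewise linear and nowhere locally constant, with $f_i(0)=0$ and $f_i(1)=r$, then $f_1\circ s_1=f_2\circ s_2$ for some continuous $s_1,s_2:[0,1]\to[0,1]$ that fix $0$ and $1$.

\begin{lemma}\label{lem-3}
Let (A.1) hold, $K=\overline{\Omega_r}$, and $p_1,\dots,p_\ell\in\partial K$. Then there is a continuum $\Gamma\subseteq K^\ell$ that contains $(0,\dots,0)$ and $(p_1,\dots,p_\ell)$, and on which $V(x_1)=\dots=V(x_\ell)$.
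\end{lemma}

\begin{IEEEproof}
Note that $V=r$ on $\partial K$. Given $\varepsilon>0$, choose paths $\pi_i$ in $\Omega_r$ from $0$ to points that are $\varepsilon$-close to $p_i$ and have $V>r-\varepsilon$. Each $V\circ\pi_i$ is within $2\varepsilon$ of a function to which the mountain climbing theorem applies.

Apply the theorem to the first two functions. Approximate the resulting common height function within $\varepsilon$ by an admissible one, apply the theorem to it and the third function, and continue. This yields a path in $K^\ell$ that starts at the origin and ends near $(p_1,\dots,p_\ell)$. Along it, the $\ell$ values of $V$ differ by $O(\varepsilon)$, with a constant depending only on $\ell$.

As $\varepsilon\to0$, a subsequence of the images of these paths converges in the Hausdorff metric. The limit is a continuum with the stated properties.
\end{IEEEproof}

\begin{theorem}\label{thm-1}
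If (A.1)--(A.3) hold, then $W$ satisfies the max form with the same $\lambda$ and $\gamma_2$. That is, for all $g\in\mathscr G$, $\bx$ and $u$,
\begin{equation}\label{maxW}
W(g(\bx,u))\leq\lambda\big(\max\{W(x_0),\dots,W(x_h),\gamma_2(|u|)\}\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $g$ and $r>0$. Put $K=\overline{\Omega_r}$, $U=\{u\mid\gamma_2(|u|)\leq r\}$ and $S_v=\{V\leq v\}$. The sets $K$ and $U$ are connected, and $K$ and $S_v$ are compact. Fix $z$ with $V(z)>\lambda(r)$. In the first two steps we prove that
\begin{equation}\label{miss}
z\notin g(K^{h+1}\times U).
\end{equation}

\textbf{Step 1.} Let $k\in I$. We claim that $g(\bx,u)\neq z$ if $(\bx,u)\in K^{h+1}\times U$ and $x_i\in\partial K$ for all $i\in I\setminus\{k\}$.

Let $\xi$ collect all arguments other than $x_k$, including $u$, and write $g(x_k,\xi)$. Let $\Lambda$ be the set of pairs $(v,\xi)$ such that $0\leq v\leq r$, $\gamma_2(|u|)\leq v$, and
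\[
V(x_i)=v\ \ (i\in I\setminus\{k\}),\qquad V(x_i)\leq v\ \ (i\notin I).
\]
By (A.2), $z\notin g(\{V=v\},\xi)$ for all $(v,\xi)\in\Lambda$. On $\Lambda$, define $\iota(v,\xi)=1$ if $z\in g(S_v,\xi)$, and $\iota(v,\xi)=0$ otherwise.

The function $\iota$ is locally constant. To see this, fix $(v_0,\xi_0)\in\Lambda$. By compactness, there are $\eta>0$ and a ball $B$ around $\xi_0$ such that
\[
z\notin g(\{|V-v_0|\leq\eta\}\times B).
\]
For $|v-v_0|\leq\eta$ and $\xi\in B$, we then have $z\in g(S_v,\xi)$ if and only if $z\in g(S_{v_0},\xi)$. Since $\partial S_{v_0}\subseteq\{V=v_0\}$, Lemma \ref{lem-2} shows that the latter does not depend on $\xi\in B$.

Now let $\xi$ come from a point as in the claim, so that $(r,\xi)\in\Lambda$. This pair lies in the same component of $\Lambda$ as $(0,0)$. Indeed, keeping $v=r$, first move $u$ within $U$, and the $x_i$ with $i\notin I$ within $K$, to the origin. Then move the $x_i$ with $i\in I\setminus\{k\}$ to the origin along the continuum of Lemma \ref{lem-3}, with $v$ equal to their common level. If $I=\{k\}$, simply decrease $v$ to $0$.

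By (A.2) with $v=0$, we have $g(0,0)=0\neq z$. Hence $\iota(r,\xi)=\iota(0,0)=0$. Since $K\subseteq S_r$, the claim follows.

\textbf{Step 2.} We prove $g(\bx,u)\neq z$ on $K^{h+1}\times U$ by induction on the number $q$ of indices $i\in I$ with $x_i\notin\partial K$. Step 1 covers $q\leq1$.

If $q\geq2$, pick two such indices $k$ and $k'$. Freeze all other arguments and denote the resulting map by $G(x_k,x_{k'})$. The induction hypothesis gives
\[
z\notin G(\partial K\times K),\qquad z\notin G(K\times\partial K).
\]
By the first relation and Lemma \ref{lem-2} with $\Lambda=K$, either $z\in G(K,x_{k'})$ for all $x_{k'}\in K$, or this holds for none. The second relation excludes the first alternative. This proves \eqref{miss}.

\textbf{Step 3.} Since $z$ was arbitrary, $V\leq\lambda(r)$ on the set $g(K^{h+1}\times U)$. This set is connected and contains the origin, so $W\leq\lambda(r)$ on it by \eqref{conn}. Given $(\bx,u)$, every $r$ larger than the maximum in \eqref{maxW} satisfies $(\bx,u)\in K^{h+1}\times U$. Letting $r$ decrease to that maximum gives \eqref{maxW}.
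\end{IEEEproof}

\begin{remark}
Theorem \ref{thm-1} does not assume $\lambda<\id$, so it also applies to neutral and to expanding jumps. For $I=\{0,\dots,h\}$ it resembles the maximum principle on the distinguished boundary of a polydisc. That principle does not apply directly, because $V$ may have local maxima. A point $z$ in a hole of a sublevel set is excluded only by deforming the level all the way to zero, as in Step 1.
\end{remark}

\subsection{Razumikhin-type Stability Conditions}

For the flows we keep the usual condition, with $\alpha_3\in\mathcal{PD}$ and $\gamma_1\in\mathcal K$.
\begin{enumerate}[({A}.1)]
\setcounter{enumi}{3}
\item For all $(\varphi,u)\in\mathcal C$ and $f\in\mathcal F(\varphi,u)$: if $V(\varphi(0,0))\geq\max\{\gamma_1(\bar V(\varphi)),\gamma_2(|u|)\}$, then $V^\circ(\varphi(0,0),f)\leq-\alpha_3(V(\varphi(0,0)))$.
\end{enumerate}
The function $W$ can have plateaus and need not satisfy (A.4). We therefore use $V$ for flows and $W$ for jumps.

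\begin{theorem}\label{thm-2}
If (A.1)--(A.4) hold with $\lambda<\id$ and $\gamma_1<\id$, then the origin is ISS for \eqref{sys}.
\end{theorem}

\begin{IEEEproof}
Put $\eta=\max\{\lambda,\gamma_1\}$, $\chi=\alpha_2\circ\alpha_1^{-1}\geq\id$ and $D=\Delta+1$. Then $V\leq W\leq\chi\circ V$. Fix a solution pair with initial memory $\varphi$, and let $\mu$ be $\gamma_2$ evaluated at the norm of its input. During flows, $V(x)$ is locally absolutely continuous, and its derivative is at most $V^\circ(x,\dot x)$ almost everywhere.

\textbf{Step 1.} Let $r>0$ and $\max\{\eta(r),\mu\}\leq c\leq r$. We claim that if $\bar W\leq r$ and $W(x)\leq c$ at some time, then $W(x)\leq c$ at all later times.

We argue successively over jumps and flow intervals. At a jump, \eqref{maxW} gives $W(x^+)\leq\lambda(r)\leq c$. On a flow interval, choose $c'>c$ with $\gamma_1(c')\leq c$. As long as $V(x)$ has not exceeded $c'$, we have
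\[
\gamma_1(\bar V)\leq\gamma_1(\max\{r,c'\})\leq c.
\]
By (A.4), $V(x)$ then has a nonpositive derivative at almost all times with $V(x)\geq c$. Hence $V(x)\leq c$ on the whole interval, and $W(x)\leq c$ by \eqref{conn}. This proves the claim. The case $c=r$ yields
\begin{equation}\label{gs}
W(x(t,j))\leq\max\{\bar W(\varphi),\mu\}.
\end{equation}

\textbf{Step 2.} Let $\bar W(\varphi)\leq R$, and let $\varepsilon>0$ satisfy $\chi(\mu)\leq\varepsilon\leq R$. Put $\varepsilon'=\chi^{-1}(\varepsilon)\geq\mu$ and $\delta=\min_{[\varepsilon',R]}\alpha_3>0$. Let $N\geq1$ be the least integer for which the iterate $\eta^N(R)$ is at most $\varepsilon'$.

Suppose that $\bar V\leq r\in[\varepsilon',R]$ and that the solution only flows. By the flow argument of Step 1, $V(x)$ stays at most $r$. It decreases at rate at least $\delta$ while it exceeds $c=\max\{\eta(r),\varepsilon'\}$, and afterwards it stays at most $c$. So $\bar V\leq c$ after time $R/\delta+D$. Consequently, a flow interval of length $T_0=N(R/\delta+D)$ ends with $\bar V\leq\varepsilon'$. Then $\bar W\leq\varepsilon$, and this persists by Step 1.

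Suppose instead that a jump occurs while $\bar W\leq r\in[\varepsilon,R]$. By \eqref{maxW} and Step 1, $W(x)\leq\max\{\eta(r),\varepsilon\}$ from then on.

In both cases, a bound $\bar W\leq r$ improves to $\bar W\leq\max\{\eta(r),\varepsilon\}$ once $t+j$ has grown by $T_0+D+2$. Therefore $W(x(t,j))\leq\varepsilon$ for
\[
t+j\geq T(R,\varepsilon):=N(T_0+D+2).
\]
The time $T$ is nonincreasing in $\varepsilon$. Together with \eqref{gs}, this shows for every input and every $\varepsilon\in(0,R]$ that $W(x(t,j))\leq\max\{\varepsilon,\chi(\mu)\}$ when $t+j\geq T(R,\varepsilon)$.

\textbf{Step 3.} Let $b(R,\tau)$ be the supremum of the values $W(x(t,j))$ that exceed $\chi(\mu)$, over all solution pairs with $\bar W(\varphi)\leq R$ and all $t+j\geq\tau$. Set $b(R,\tau)=0$ if there are none. This function is monotone in each argument, is at most $R$, and tends to zero as $\tau\to\infty$. It is therefore bounded by a $\mathcal{KL}$ function. Truncating the solution at $(t,j)$ and using (A.1) for $W$ gives ISS, with $\gamma=\alpha_1^{-1}\circ\chi\circ\gamma_2$.
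\end{IEEEproof}

\begin{remark}
Suppose that the system can flow from every constant memory with $u=0$. Then $W=V$. Indeed, if $V(x)<r<W(x)$, the component of $x$ in $\{V<r\}$ is bounded and misses the origin, so it contains a nonzero local minimizer of $V$. At that point $V^\circ\geq0$ in every direction, contrary to (A.4). Thus, for such systems and under (A.3), the equivalence claimed in \cite[Remark 2]{RX} holds for \eqref{max} and \eqref{imp} with the same function $V$.
\end{remark}

\begin{corollary}\label{cor-1}
Let (A.1), (A.4) and the contractive implication form hold. Suppose that for all $g\in\mathscr G$ and all values of the other arguments, the map $x_0\mapsto g(\bx,u)$ is injective, or affine, or such that the increment $g(\bx,u)-x_0$ is $1$-Lipschitz in $x_0$. Then the origin is ISS.
\end{corollary}

\begin{IEEEproof}
In the third case the map is monotone. Apply Lemma \ref{lem-1} and Theorem \ref{thm-2} with $I=\{0\}$.
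\end{IEEEproof}

The first case includes every jump map that is the time-$T$ map of a complete, locally Lipschitz differential equation in which the delayed values and the input are held constant.

\section{Necessity of Quasi-Openness}

We now turn an arbitrary fold into a counterexample. The first step is to find a fold that can be approached along a ray.

\begin{lemma}\label{lem-4}
Let $a$ be continuous and not quasi-open. Then there are a compact set $K$, a point $x^*\in\inte K$ and a unit vector $\nu$ such that
\begin{equation}\label{ray}
a(x^*)\notin a(\partial K),\qquad a(x^*)+t\nu\notin a(K)\quad\forall t>0.
\end{equation}
If the fibres of $a$ are countable, $K$ can be taken to be a closed ball centred at $x^*$.
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem-1}, there are a compact set $K_0$ and a point $z'$ with
\[
0<d:=\dist(z',a(K_0))<\dist(z',a(\partial K_0)).
\]
Choose $x^*\in K_0$ such that $z=a(x^*)$ satisfies $|z'-z|=d$. Then $z\notin a(\partial K_0)$. Put $\nu=(z'-z)/d$ and
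\[
K=\{x\in K_0\mid |a(x)-z|\leq d\}.
\]
Since $\partial K\subseteq\partial K_0\cup\{|a-z|=d\}$, we have $z\notin a(\partial K)$, and so $x^*\in\inte K$. For $0<t\leq d$, the point $z+t\nu$ lies in $B(z',d)$, which misses $a(K_0)$. For $t>d$ it misses $a(K)$ by the definition of $K$.

If $a^{-1}(z)$ is countable, replace $K$ by a ball about $x^*$ that lies in $K$ and whose boundary misses $a^{-1}(z)$.
\end{IEEEproof}

\begin{theorem}\label{thm-3}
Let $a:\R^n\to\R^n$ be globally Lipschitz and not quasi-open, and let $\epsilon\in(0,1)$. There is a point $x^*$ with the following property. For every sufficiently small $\theta>0$, there are a bounded smooth map $b$, a constant $c$, and a Lipschitz function $V$ with $|x-x^*|\leq V(x)\leq c|x-x^*|$, such that $g(x,y)=\theta a(x)+b(y)$ satisfies:
\begin{enumerate}[(B.1)]
\item $V(x)\geq\epsilon V(y)$ implies $V(g(x,y))\leq\epsilon V(x)$;
\item for a nonempty open set of initial pairs, the solution of $x_{k+1}=g(x_k,x_{k-1})$ does not converge to $x^*$.
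\end{enumerate}
If the fibres of $a$ are countable, one can also arrange that:
\begin{enumerate}[(B.1)]
\setcounter{enumi}{2}
\item $V^\circ(x,x^*-x)\leq-|x-x^*|$ for all $x$. Moreover, for small $\tau>0$, (B.2) remains true when each jump is followed by one unit of time of the flow $\dot x=-\tau(x-x^*)$, with $x_k$ denoting the states just before the jumps.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $K,x^*,\nu$ from Lemma \ref{lem-4}. After translating, absorbing a constant into $b$ and rescaling $\theta$, we may assume that $x^*=0$, $a(0)=0$ and $|a(x)|\leq|x|$. Put $\rho=\max_K|x|$ and $\mathcal R=\{t\nu\mid t\geq0\}$.

\textbf{Part 1: construction.} By \eqref{ray}, the set $Z=K\cap a^{-1}(0)$ is a compact subset of $\inte K$, and it contains $0$. Choose $p\in\mathcal R\setminus Z$ slightly before the first point at which $\mathcal R$ meets $\partial K$. Then $Q=Z\cup[0,p]$ lies in $\inte K$. Choose $d>0$ with
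\[
\dist(Q,\partial K)>d,\qquad\dist(p,Z)>2d,
\]
and let $Q_d\subset\inte K$ be the closed $d$-neighbourhood of $Q$.

The set $E=\{x\in K\mid\dist(x,Z)\geq d\}$ is compact and nonempty. By \eqref{ray}, its image misses $\mathcal R$, so
\[
\delta:=\dist(a(E),\mathcal R)>0.
\]
Let $\kappa:\R^n\to[0,1]$ be Lipschitz, equal to $0$ on $Q_d$ and to $1$ outside $K$. Put $H=\rho/\epsilon^2$ and $M=\rho+H+2H/\epsilon$. None of these objects depends on $\theta$.

Put $w=\theta\delta/2$, and let $\theta$ be so small that
\begin{equation}\label{small}
w\leq d,\quad\theta(1+M/d)\leq\epsilon,\quad 32\theta|p|\leq\delta,\quad2\theta|p|\leq d.
\end{equation}
Let $\sigma:\R^n\to[0,1]$ be Lipschitz, equal to $1$ on $B(p,w/2)$ and to $0$ outside $B(p,w)$. Then for $x\in K$,
\begin{equation}\label{sig}
\sigma(x)>0\ \Rightarrow\ \dist(x,Z)>d,\ \ \dist(x,p+\mathcal R)<2w.
\end{equation}
Let $\psi:\R^n\to[0,1]$ be smooth, equal to $1$ on $B(p,w/4)$ and to $0$ outside $B(p,w/2)$. Define
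\[
b(y)=\psi(y)p,\qquad V(x)=|x|+H\sigma(x)+\frac{2H}{\epsilon}\kappa(x).
\]
The functions $\sigma$ and $\kappa$ are bounded and vanish near $0$, so $V$ has the stated bounds.

\textbf{Part 2: proof of (B.1).} Let $V(x)\geq\epsilon V(y)$, and write $g=g(x,y)$. If $\theta|x|>d$, then \eqref{small} gives
\[
V(g)\leq\theta|x|+M\leq\epsilon|x|\leq\epsilon V(x).
\]
Assume from now on that $\theta|x|\leq d$. Then $g\in Q_d$, so $\kappa(g)=0$ and $|g|\leq\rho$. There are three cases.

\emph{Case 1: $\psi(y)=0$.} Then $|g|\leq\theta|x|\leq d$. Since $0\in Z$, \eqref{sig} gives $\sigma(g)=0$. Hence $V(g)\leq\theta|x|\leq\epsilon V(x)$.

\emph{Case 2: $\psi(y)>0$ and $x\notin K$.} Then $V(x)\geq2H/\epsilon$, while $V(g)\leq\rho+H\leq2H$.

\emph{Case 3: $\psi(y)>0$ and $x\in K$.} Then $\sigma(y)=1$, so
\[
V(x)\geq\epsilon H>\rho\geq|x|.
\]
Hence $\sigma(x)>0$ or $\kappa(x)>0$, and in either case $x\in E$. We have $g-p=\theta a(x)-(1-\psi(y))p$, where $(1-\psi(y))p\in\mathcal R$. Therefore
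\[
\dist(g,p+\mathcal R)\geq\theta\dist(a(x),\mathcal R)\geq2w.
\]
By \eqref{sig}, $\sigma(g)=0$. Thus $V(g)\leq\rho=\epsilon^2H\leq\epsilon V(x)$.

\textbf{Part 3: proof of (B.2).} Let $O_0=B(0,2\theta|p|)$ and $O_1=B(p,w/4)$. If $x\in O_0$ and $y\in O_1$, then \eqref{small} gives
\[
|g(x,y)-p|\leq2\theta^2|p|\leq w/8.
\]
If $x\in O_1$ and $y\in O_0$, then $\psi(y)=0$ and
\[
|g(x,y)|\leq\theta(|p|+w/4)<2\theta|p|.
\]
So a solution with $x_{-1}\in O_1$ and $x_0\in O_0$ alternates between the two balls forever.

\textbf{Part 4: proof of (B.3).} Now $K$ is the closed ball of radius $\rho$. Choose $p$ and $d$ so that, in addition, $|p|\geq3\rho/4$ and $Z\subset B(0,|p|-2d)$. Choose $\kappa$ as a nondecreasing function of $|x|$. Replace $\sigma$ by the Lipschitz function
\[
\tilde\sigma(x)=\max_{0\leq t\leq1}\sigma(tx).
\]
It equals $1$ on $B(p,w/2)$ and vanishes near $0$.

Suppose that $x\in K$ and $\tilde\sigma(x)>0$. Then $x=sx'$ with $|x'-p|<w$ and $1\leq s\leq\rho/(|p|-w)\leq2$. Hence $|x|>|p|-d$ and $|x-sp|<2w$. So $\tilde\sigma$ satisfies \eqref{sig}, and Parts 2 and 3 are unchanged.

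Since $\kappa$ and $\tilde\sigma$ are nondecreasing along rays, $V(x-tx)\leq V(x)-t|x|$ for $t\in[0,1]$ and all $x$. As $V$ is Lipschitz, this gives $V^\circ(x,-x)\leq-|x|$. Finally, the flow replaces the recursion by $x_{k+1}=e^{-\tau}g(x_k,x_{k-1})$. The alternation in Part 3 persists if $\tau|p|<w/8$.
\end{IEEEproof}

\begin{corollary}\label{cor-2}
For a globally Lipschitz map $a:\R^n\to\R^n$, consider the systems $x_{k+1}=\theta a(x_k)+b(x_{k-1})$ with $\theta>0$ and $b$ continuous. Call such a system \emph{certified at $x^*$} if some locally Lipschitz $V$ satisfies (A.1) about $x^*$ and the contractive implication form. The following are equivalent.
\begin{enumerate}[(i)]
\item The map $a$ is quasi-open.
\item Whenever such a system is certified at a point, some function satisfying (A.1) about that point satisfies the contractive max form.
\item Whenever such a system is certified at a point, that point is ISS.
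\end{enumerate}
\end{corollary}

\begin{IEEEproof}
If $a$ is quasi-open, so is $\theta a(\cdot)+b(y)$. Theorems \ref{thm-1} and \ref{thm-2} with $I=\{0\}$ then give (ii) and (iii). If $a$ is not quasi-open, Theorem \ref{thm-3} contradicts (iii). It also contradicts (ii), because the contractive max form forces every solution to converge.
\end{IEEEproof}

\begin{remark}
The same construction applies to every index set $I\neq\{0,\dots,h\}$. For $k\in I$ and $l\notin I$, the map $\theta a(x_k)+b(x_l)$ satisfies (A.2). It is constant, hence quasi-open, in all other arguments indexed by $I$. Reading $x_k$ as the current value and $x_l$ as the previous one gives the solutions in (B.2). So (A.3) cannot be waived for any single index of such an $I$, however small the gains are.
\end{remark}

\section{Illustrative Examples}

The functions $V$ in Theorem \ref{thm-3} are adapted to an arbitrary fold. The scalar examples below show that the failure also occurs with $V=x^2$ or $V=|x|$, and that solutions can be unbounded. We take $\Delta=2$ and no input. The jump map reads the current state $x$ and one value $y$ of the memory.

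\textbf{Example 1.} Allow flows and jumps everywhere, with
\[
\dot x=-x,\qquad x^+=g(x,y)=\frac{y^3}{1+16x^2}.
\]
Take $V(x)=x^2$ and $\gamma_1(v)=v/4$. The flow condition is immediate. If $V(x)\geq\gamma_1(\bar V(\varphi))$, then $|y|\leq2|x|$, and so $|g(x,y)|\leq|x|/2$. Thus the Lyapunov conditions of \cite[Theorem 2]{RX} hold.

Let the system jump once per unit of time, with $y$ the state just before the previous jump. The states before the jumps then satisfy $x_{k+1}=e^{-1}g(x_k,x_{k-1})$. From $x_0=2$ and $x_1=0$ we obtain
\[
x_{2k+1}=0,\qquad x_{2k+2}=x_{2k}^3/e\to\infty.
\]
Hence \cite[Theorem 2]{RX} is false as stated, even for real-analytic data. When the premise of the jump condition fails, the value of $V$ before the jump is small, but nothing bounds the value after it. Here $g(\cdot,y)$ has a single fold, at $x=0$, for each $y\neq0$.

\textbf{Example 2.} Let $L>1$, choose $c\in(1,L)$ and $\tau\in(0,\ln c)$, and consider
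\[
\dot x=-\tau x,\qquad x^+=\sgn(y)\max\{0,\,c|y|-(L-1)|x|\}.
\]
The increment $x^+-x$ is $L$-Lipschitz in $x$. Take $V(x)=|x|$ and $\gamma\in(c/L,1)$. If $|x|\geq\gamma|y|$, then
\[
|x^+|\leq\max\{0,\,c/\gamma-L+1\}\,|x|,
\]
and the factor is less than one. So (A.1), (A.4) and the contractive implication form hold.

With the jump times and values $y$ of Example 1, the initial pair $x_0=1$, $x_1=0$ gives $x_{2k}=(ce^{-\tau})^k\to\infty$. The Lipschitz constant $1$ in Corollary \ref{cor-1} is therefore the largest possible.

\textbf{Example 3.} The jump inequality cannot be restricted to a state-dependent jump set, even for linear maps. Let $\dot x=-x$ everywhere, and allow $x^+=2y$ when $4|x|\leq|y|$. With $V(x)=|x|$ and $\gamma_1(v)=v/2$, the premise of the implication form holds on the jump set only for $x=y=0$. The implication is therefore satisfied there. Yet a solution may flow for time $\ln4$ and then jump, with $y$ the state just after the previous jump. Its peaks double at every jump.

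\section{Conclusion}

For continuous jump maps that read finitely many past values, with the jump inequality imposed also off the jump set, quasi-openness allows the Razumikhin condition to be tested on histories with a common Lyapunov level. For additive maps with a globally Lipschitz term in the current state, quasi-openness of that term is also necessary for the implication form to be a valid ISS test. When flows are allowed everywhere, we have proved necessity only for maps with countable fibres. Removing that restriction, and treating noncompact target sets, remain open.

\begin{thebibliography}{99}

\bibitem{LT18}
J.~Liu and A.~R. Teel, ``Hybrid systems with memory: existence and well-posedness of generalized solutions,'' \emph{SIAM J. Control Optim.}, vol.~56, no.~2, pp. 1011--1037, 2018.

\bibitem{GST}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

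\bibitem{LT16}
J.~Liu and A.~R. Teel, ``Lyapunov-based sufficient conditions for stability of hybrid systems with memory,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~4, pp. 1057--1062, 2016.

\bibitem{LS}
K.-Z. Liu and X.-M. Sun, ``Razumikhin-type theorems for hybrid system with memory,'' \emph{Automatica}, vol.~71, pp. 72--77, 2016.

\bibitem{RX}
W.~Ren and J.~Xiong, ``Lyapunov conditions for input-to-state stability of hybrid systems with memory,'' arXiv:2201.12862, 2022.

\bibitem{WLR}
W.~Wang, N.~Li, and W.~Ren, ``A characterization of integral input-to-state stability for hybrid systems with memory,'' arXiv:2604.21542, 2026.

\bibitem{Teel}
A.~R. Teel, ``Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~7, pp. 960--964, 1998.

\bibitem{EZ}
S.~Elaydi and S.~Zhang, ``Stability and periodicity of difference equations with finite delay,'' \emph{Funkcial. Ekvac.}, vol.~37, pp. 401--413, 1994.

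\bibitem{LM}
B.~Liu and H.~J. Marquez, ``Razumikhin-type stability theorems for discrete delay systems,'' \emph{Automatica}, vol.~43, no.~7, pp. 1219--1225, 2007.

\bibitem{GTL}
R.~H. Gielen, A.~R. Teel, and M.~Lazar, ``Tractable Razumikhin-type conditions for input-to-state stability analysis of delay difference inclusions,'' \emph{Automatica}, vol.~49, no.~2, pp. 619--625, 2013.

\bibitem{Why}
G.~T. Whyburn, \emph{Topological Analysis}. Princeton University Press, 1958.

\bibitem{TY}
C.~J. Titus and G.~S. Young, ``The extension of interiority, with some applications,'' \emph{Trans. Amer. Math. Soc.}, vol.~103, pp. 329--340, 1962.

\bibitem{Whit}
J.~V. Whittaker, ``A mountain-climbing problem,'' \emph{Canad. J. Math.}, vol.~18, pp. 873--882, 1966.

\bibitem{GPY}
J.~E. Goodman, J.~Pach, and C.~K. Yap, ``Mountain climbing, ladder moving, and the ring-width of a polygon,'' \emph{Amer. Math. Monthly}, v
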